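# The Price of Causality in Compatible Performance Control of Rate-Limited Attitude Kinematics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compatible performance control widens an error envelope when the envelope conflicts with the angular velocity limit. This paper asks how much widening is unavoidable when there is no conflict, but the future of the target is unknown. We consider quaternion kinematics with equal per-axis rate limits, a constant componentwise envelope of small angular half-width $\rho$, zero initial error, and deterministic causal controllers. Suppose that some motion using at most the fraction $1-\delta$ of the rate limit stays in the envelope, and let $E(\rho,\delta)$ be the least error that can be guaranteed. We prove that $\delta=2\rho$ is an asymptotically sharp threshold. If $\delta\ge2\rho+7\rho^2$, then $E=2\rho+O(\rho^2)$. If $\delta\le(2-\eta)\rho$ for a fixed $\eta>0$, then $E/\rho\to\infty$ as $\rho\to0$. For $\delta$ below a small constant multiple of $\rho$, we prove that $E$ has the exact order $\min\{1,\rho/\sqrt\delta\}$. In particular, with no rate margin, every such controller can be driven to an error of fixed size, however narrow the compatible envelope is. These losses are caused by the noncommutativity of rotations and do not occur for three independent axes.

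## I. INTRODUCTION

A spacecraft must often follow a moving attitude within a given tolerance while each body rate stays below a sensor limit. Prescribed performance control [2] expresses the tolerance as an envelope on the error. Lei, Meng, Zhu, Wang and Wang [1] pointed out that this envelope may contradict the rate limit. Their Compatible Performance Control (CPC) scheme detects the contradiction axis by axis, widens the envelope, and restores it afterwards. Ideally, such a scheme would concede little when some motion satisfies both constraints. That motion may, however, depend on the future of the target. We ask how close a causal controller can come to it.

For input-constrained systems, envelopes that widen under saturation were developed in [3], [4], and conflicts between hard and soft envelopes were treated in [5]. Recently, [6] compared the input needed by a scalar plant with the input sufficient for a family of feedback laws. To our knowledge, this literature contains no lower bound on the widening that all causal controllers need on targets for which the nominal envelope is feasible.

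The closest earlier work is in pursuit theory. Rote [7] showed that an equally fast evader in the Euclidean plane, observed with bounded error, can increase its distance at the optimal order $t^{1/3}$. A version of this game is Problem 3 of the 2017 International Mathematical Olympiad. Klein and Suri [8] studied errors proportional to distance, also with a faster pursuer. We borrow from these works the device of two evaders that produce the same observations. Giving a causal algorithm extra speed against a clairvoyant one is a standard idea in online computation [9].

The Euclidean lower bounds rely on a round speed constraint. With per-axis limits in $\mathbb R^3$ the axes decouple, and the loss is only a factor of two. For attitudes, the axes are coupled by the classical coning effect [10], which is small when the error is small.

The main contribution of this paper is to quantify what this coupling costs, for the kinematic model and deterministic controllers of Section III. Firstly, we find the sharp rate margin above which the factor two survives and below which no constant factor does. Secondly, for sufficiently small margins, we determine the order of the optimal error and give a controller that attains it. Between these two regimes, our upper and lower bounds do not match.

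*Notations.* Vectors in $\mathbb R^3$, with standard basis $e_1,e_2,e_3$, are identified with pure quaternions. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. For a unit quaternion $X$, the conjugate is $\bar X$, and $\langle X\rangle$ is twice the vector part. If $x=\langle X\rangle$, then $x_0$ is the scalar part of $X$. The rotation with rotation vector $a$ is $\operatorname{Exp}(a)=e^{a/2}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. PRELIMINARIES

A *motion* is a Lipschitz curve $A(t)$ of unit quaternions. Its *rate* $u$ is defined by $\dot A=\frac12Au$.

**Lemma 1.** If $x=\langle X\rangle$ and $n=\langle N\rangle$, then
$$\langle XN\rangle=x_0n+n_0x+\tfrac12x\times n.\tag{1}$$
If the motions $A,B$ have rates $u,v$ and $x=\langle\bar AB\rangle$, then
$$\dot x=x_0(v-u)+\tfrac12x\times(u+v),\qquad \tfrac{d}{dt}|x|\le|v-u|.\tag{2}$$
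If also $\dot p=p\times v$, then
$$\tfrac{d}{dt}(p\cdot x)=\big(x_0p-\tfrac12p\times x\big)\cdot(v-u).\tag{3}$$

*Proof.* Equation (1) is the quaternion product. For $X=\bar AB$ we have $2\dot X=Xv-uX$, whose vector part gives (2). For (3), write $\frac12(u+v)=v-\frac12(v-u)$ and use $(p\times v)\cdot x+p\cdot(x\times v)=0$. ∎

**Definition 1 (Coning sequence).** Let $\mathcal R$ be the quarter turn about $e_1$ with $\mathcal Re_2=e_3$. Put $f_j=\mathcal R^je_2$ and $\sigma^j=e_1+f_{j-1}+f_j$.

Thus $\sigma^0=(1,1,-1)$ and $\sigma^1=(1,1,1)$, and
$$\sigma^j-\sigma^{j-1}=2f_j,\qquad (x\times\sigma^j)_1=x\cdot(f_{j-1}-f_j).\tag{4}$$
Applied to vector parts, $\mathcal R$ preserves quaternion products and $|\cdot|_\infty$.

## III. PROBLEM FORMULATION

### A. System Modeling

The spacecraft attitude $Q$ and the target $Q_d$ are motions on $[0,\infty)$ with $Q(0)=Q_d(0)=1$. The control is the rate $u$ of $Q$.

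### B. Constraint Description

Time is scaled so that the rate limit is $|u|_\infty\le1$. The error is
$$D(Q,Q_d)=|\langle\bar QQ_d\rangle|_\infty ,$$
and the nominal envelope is $D\le\rho$, with $0<\rho\le0.1$. In the notation of [1], this is the steady-state envelope $|q_{evi}|\le\rho/2$.

**Definition 2.** Let $0\le\delta<1$. A target is *$(\rho,\delta)$-compatible* if there is a motion $W$, called a *witness*, with rate $v$, such that
$$W(0)=1,\qquad |v|_\infty\le1-\delta,\qquad D(W(t),Q_d(t))\le\rho\quad\text{for all }t.$$

The target itself may exceed the rate limit. A target that never does so can simply be copied.

### C. Control Objective

A *causal controller* is a deterministic map from targets to motions with $|u|_\infty\le1$ such that $Q|_{[0,t]}$ depends only on $Q_d|_{[0,t]}$. It may know $\rho$ and $\delta$, and its memory and computing power are unrestricted. The objective is to determine
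$$E(\rho,\delta)=\inf_{\text{causal controllers}}\ \sup_{(\rho,\delta)\text{-compatible }Q_d}\ \sup_{t\ge0}D(Q(t),Q_d(t)).$$
In the worst case, any envelope modification scheme must concede at least $E-\rho$, although no contradiction exists.

## IV. CAUSAL CONTROLLER DESIGN

### A. Motivation

The witness acts as a hidden evader, and the target as an observation of it with error $\rho$. Suppose the witness runs through the coning sequence. Shifting two switching times by about $\rho/2$ hides an offset of about $\rho(f_{j-1}-f_j)$ inside the envelope. By (4), this offset produces a drift of about $2\rho$ along $e_1$, where the spacecraft has only $\delta$ in reserve. The difficulty in the lower bounds is to show that no controller can cancel the drift by a coning motion of its own.

### B. Saturated Feedback

For large margins we use the componentwise saturated law
$$u=\operatorname{sat}\big(\rho^{-2}\langle\bar QQ_d\rangle\big),\tag{5}$$
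where $\operatorname{sat}$ clips each component to $[-1,1]$.

### C. Replay With Bounded Correction

For small margins, fix a period $\tau$. Let $\mathcal B_\tau$ be the compact set of quaternions reachable from $1$ in time $\tau$. Put $P_k=Q_d(k\tau)$ and $Z_0=1$, and choose
$$Z_{k+1}\in\arg\min\big\{|Z-P_{k+1}|:\ Z\in Z_k\mathcal B_\tau,\ |Z-Z_k\bar P_kP_{k+1}|\le3\rho\big\}.\tag{6}$$
If the set is empty, put $Z_{k+1}=Z_k$. The spacecraft rests on $[0,\tau]$ and moves from $Z_k$ to $Z_{k+1}$ on $[(k+1)\tau,(k+2)\tau]$. All choices are made by a fixed rule, so the controller is causal. It repeats the last increment of the target with a correction of size at most $3\rho$.

## V. PERFORMANCE ANALYSIS

### A. Main Theorems

**Theorem 1 (Sharp margin).**

(a) If $\delta\ge2\rho+7\rho^2$, then
$$2\rho-7\rho^3\le E(\rho,\delta)\le2\rho+5\rho^2,$$
and the law (5) achieves the upper bound.

(b) For each $\eta\in(0,2]$ there are $c_\eta,\rho_\eta>0$ such that, if $\rho\le\rho_\eta$ and $\delta\le(2-\eta)\rho$, then
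$$E(\rho,\delta)\ge c_\eta\,\rho\ln(1/\rho).$$

**Theorem 2 (Small margins).**

(a) For every $\delta\in(0,1)$, the controller (6) with $\tau=\rho/\sqrt\delta$ gives
$$E(\rho,\delta)\le48\rho/\sqrt\delta.$$

(b) There are absolute constants $c,c_0,\rho_0>0$ such that, if $\rho\le\rho_0$ and $0\le\delta\le c_0\rho$, then
$$E(\rho,\delta)\ge c\min\{1,\rho/\sqrt\delta\}.$$
In particular, $E(\rho,0)\ge c$.

Since $D\le2$ always, the two bounds match up to constants in the range of (b). The optimal error therefore rises from order $\rho$ to order $\sqrt\rho$ when the margin falls by only a constant factor, from $3\rho$ to $c_0\rho$.

**Corollary 1.** Let $\delta=0$ and $C\rho^{-1/2}\le T\le c\rho^{-2}$, for suitable absolute constants. The least error that can be guaranteed on $[0,T]$ has order $\rho^{2/3}T^{1/3}$.

The proofs are given in the Appendix.

**Remark 1.** For three independent integrators, the cross products in (1) and (2) are absent. The law (5) then gives error at most $2\rho+\rho^2$ even for $\delta=0$, because a coordinate difference to the witness cannot grow beyond $\rho+\rho^2$.

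**Remark 2.** The targets constructed for Theorems 1(b) and 2(b) have per-axis rates at most $1+C\sqrt\rho$, so they barely exceed the limit. They also satisfy the envelope condition with uniform slack. Convolving them with a sufficiently short, smooth, causal kernel and normalizing therefore preserves compatibility. Hence both bounds persist for smooth targets whose present derivatives are all measured.

### B. Parameter Selecting Suggestion

The terminal envelope $5\cdot10^{-3}$ used in [1] corresponds to $\rho=0.01$. By Theorem 1(a), a rate reserve of $2.07\%$ then limits the error on compatible targets to $2.05$ times the envelope. The constants in Theorems 1(b) and 2(b) have not been evaluated, so we make no numerical claim from them at this width. The targets simulated in [1] are slower than the rate limit and do not excite the effect.

The lower bounds also constrain torque-driven spacecraft that respect the rate limit. Compatibility is kinematic, however: no torque limit is imposed on the witness, or on the laws (5) and (6).

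## VI. CONCLUSION

For per-axis rate-limited attitude kinematics, compatibility of a narrow envelope does not allow a deterministic causal controller to keep any fixed multiple of it. A relative rate margin of asymptotically $2\rho$ is the threshold for such a guarantee. For $\delta\le c_0\rho$, the optimal error has order $\min\{1,\rho/\sqrt\delta\}$. For fixed $\delta/\rho\in(c_0,2)$, we have only placed it between orders $\rho\ln(1/\rho)$ and $\sqrt\rho$, and its exact order there remains open.

## VII. APPENDIX

### A. Proof of Theorem 1(a)

*Upper bound.* Let $W$ be a witness, and put $x=\langle\bar QW\rangle$, $n=\langle\bar WQ_d\rangle$, $z=\langle\bar QQ_d\rangle$ and $b=\rho+3\rho^2$. While $|x|_\infty\le b$, continuity gives $x_0\ge1-b$ and $n_0\ge1-\frac34\rho^2$. On the face $x_1=b$ of this box, (1) gives
$$z_1\ge(1-\tfrac34\rho^2)b-\rho-b\rho>\rho^2.$$
Thus $u_1=1$, and (2) gives
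$$\dot x_1\le-x_0\delta+(2-\delta)b\le2b-\delta<0.$$
The strict inequalities persist near the face, and the other five faces are treated identically. Hence $x$ never leaves the box. By (1), $|z|_\infty\le\rho+b+b\rho\le2\rho+5\rho^2$.

*Lower bound.* Let $2\sin(\theta/2)=\rho$. Keep the target at $1$ until the two witnesses have had time to move to $\operatorname{Exp}(\pm\theta e_1)$. Let $Q=q_0+q$ at that moment. We may assume $D(Q,1)\le2\rho$, so that $|q_0|\ge1-3\rho^2$.

The target can now turn arbitrarily fast about $e_1$ to either of $\operatorname{Exp}(\pm2\theta e_1)$ and remain compatible. The first error component is then arbitrarily close to $2(\pm q_0\sin\theta-q_1\cos\theta)$. For one sign, its modulus is at least $2|q_0|\sin\theta\ge2\rho-7\rho^3$. ∎

### B. Proof of Theorem 2(a)

Assume $\delta\tau\le\rho$. Let $W$ be a witness, $W_k=W(k\tau)$ and $r_k=|Z_k-W_k|$. Compatibility and continuity give $|W-Q_d|\le\rho$.

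The point $Z'=Z_k\bar W_kW_{k+1}$ is reachable from $Z_k$ in time $(1-\delta)\tau$. It satisfies
$$|Z'-W_{k+1}|=r_k,\qquad |Z'-Z_k\bar P_kP_{k+1}|\le2\rho.$$
In the remaining time, move from $Z'$ toward $W_{k+1}$ along a great circle by arc length $\delta\tau/2$, stopping if $W_{k+1}$ is reached. The resulting point $Z''$ is feasible in (6). If $r_k\le1$, the chord shrinks at no less than $\sqrt3/2$ times the rate of the arc, so
$$|Z''-W_{k+1}|\le(r_k-0.4\delta\tau)_+.$$

By minimality, $|Z_{k+1}-P_{k+1}|\le|Z''-P_{k+1}|$. Also $|Z_{k+1}-Z''|\le6\rho$. Expanding the squares in $\mathbb R^4$ gives
$$r_{k+1}^2-|Z''-W_{k+1}|^2\le2(Z_{k+1}-Z'')\cdot(P_{k+1}-W_{k+1})\le12\rho^2.$$
Therefore, as long as $r_k\le1$,
$$r_{k+1}^2\le(r_k-0.4\delta\tau)_+^2+12\rho^2.\tag{7}$$
Both $Q$ and $W$ have speed at most $\sqrt3/2$ in $\mathbb R^4$. On $[(k+1)\tau,(k+2)\tau]$, and also on $[0,\tau]$ with $k=0$, it follows that
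$$D(Q,Q_d)\le2|Q-Q_d|\le2(r_k+2.6\tau+\rho).\tag{8}$$

Take $\tau=\rho/\sqrt\delta$. If $20\tau>1$, the claim follows from $D\le2$. Otherwise (7), with $\rho^2=\delta\tau^2$, gives $r_k\le20\tau$ by induction. Then (8) gives $D\le48\tau$. ∎

### C. Proof of Theorem 1(b)

The following observations are used here and in Appendix D. Suppose a controller guarantees error $r$, where $r\ge\rho$ is small. If a target and a witness have been constructed up to time $t$, freezing both gives a compatible target. By causality, $Q$ is determined on $[0,t]$, and
$$\bar QW=1+O(r)\quad\text{on }[0,t]\tag{9}$$
for *every* witness $W$ on $[0,t]$. We may therefore choose among witnesses after seeing $Q$.

We build the target in stages. If a stage starts with $Q_d=W\operatorname{Exp}(\zeta)$ for a small $\zeta$, and $W^0$ continues $W$, we set
$$Q_d=W^0\operatorname{Exp}(\chi\zeta),\tag{10}$$
where $\chi$ decreases linearly from $1$ to $0$ and then stays at $0$. No component of $\langle\bar W^0Q_d\rangle$ increases in modulus during this process.

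**Step 1. One stage.** Put
$$\mu=1+\frac{16}{\eta},\quad \nu=\Big(1-\frac{\eta}{16}\Big)\rho,\quad J=\Big\lfloor\frac{\ln(1/\rho)}{4\ln\mu}\Big\rfloor,\quad T_j=\rho^{1/2}\mu^j\quad(0\le j\le J).$$
Suppose a controller guarantees $r=c_1\eta J\rho$, where $c_1$ is a small absolute constant. All $o(\cdot)$ terms refer to $\rho\to0$ with $\eta$ fixed, and are uniform over stages. For small $\rho$ we have $\rho\le r\le\rho\ln(1/\rho)$. Since $\rho^{1/2}\le T_j\le\rho^{1/4}$,
$$rT_j=o(\rho),\qquad r^2=o(\rho T_j).$$

A stage starts at time $t_0$, and $t_{j+1}=t_j+T_j$. Let $W^0$ have rate $(1-\delta)\sigma^j$ on side $j$, meaning the interval $[t_j,t_{j+1}]$. Use (10), with $\chi$ reaching zero halfway through side $0$.

Put $x=\langle\bar QW^0\rangle$, and put $m=\sigma^j-u$ on side $j$. By (2) and (9),
$$\dot x=m-\delta\sigma^j+x\times\sigma^j+O(r|m|+r\rho).\tag{11}$$
The components of $m$ along $e_1,f_{j-1},f_j$ are nonnegative. Taking the inner product of (11) with $\sigma^j$ and integrating gives $\int|m|\le Cr$ over the side. Consequently, $f_{j-1}\cdot x$ and $f_j\cdot x$ decrease by at most $C(rT_j+r^2)=o(\rho)$ on any subinterval of the side.

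Define $y_j=f_j\cdot x(t_{j+1})$ for $j\ge-1$. On side $j$ we obtain
$$x\cdot(f_{j-1}-f_j)\ge y_{j-1}-y_j-o(\rho).$$
Integrating the first component of (11) and using (4) gives
$$x_1(t_{k+1})-x_1(t_0)\ge-S_k-\Big(1+\frac{\eta}{16}\Big)\delta T_k-o(\rho T_k),\tag{12}$$
where $S_k=\sum_{j=0}^kT_j(y_j-y_{j-1})$.

**Step 2. Hidden witnesses.** For $2\le k\le J$, define $W^k$ on $[t_0,t_{k+1}]$ like $W^0$, with two changes. The switch at $t_{k-1}$ is advanced by $\nu/2$, and the switch at $t_k$ is delayed by $\nu/2$.

Let $d=\langle\bar W^0W^k\rangle$. By (2), $|d|\le2\nu$, and $d$ differs from the integral of the rate difference by $o(\rho)$. Since $f_{k-1}$ and $f_k$ lie on different axes,
$$|d|_\infty\le\nu+o(\rho)\le(1-\eta/32)\rho.$$
Thus $W^k$ is a witness up to $t_{k+1}$.

Moreover, $d=\nu f_{k-1}+o(\rho)$ on side $k-1$, and $d=\nu(f_{k-1}-f_k)+o(\rho)$ on side $k$ after the delayed switch. The two short switching intervals contribute $O(\rho^2)$ to $d_1$. By (2) and (4),
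$$d_1(t_{k+1})=\nu(2T_k-T_{k-1})+o(\rho T_k).$$
By (1), $\langle\bar QW^k\rangle=x+d+O(r\rho)$. Our parameters satisfy
$$(2-1/\mu)\nu-(1+\eta/16)\delta\ge\tfrac{11}{16}\eta\rho.$$
Hence (12) gives, for small $\rho$,
$$\langle\bar QW^k\rangle_1(t_{k+1})-x_1(t_0)\ge\tfrac12\eta\rho T_k-S_k.\tag{13}$$

**Step 3. Stopping.** Some $k\in[2,J]$ has $S_k\le\eta\rho T_k/4$. Otherwise, summation by parts gives
$$y_J-y_1=\sum_{k=2}^J\frac{S_k-S_{k-1}}{T_k}\ge\Big(1-\frac1\mu\Big)\sum_{k=2}^J\frac{S_k}{T_k}-\frac{S_1}{T_2}\ge\frac{(J-1)\eta\rho}{8}-Cr.$$
For small $c_1$, this contradicts $|y_j|\le Cr$.

End the stage at $t_{k+1}$ for the first such $k$, and adopt $W^k$ as the witness. By (13), each stage raises $\langle\bar QW\rangle_1$ by at least $\eta\rho^{3/2}/4$. Finitely many stages contradict (9). Hence $E\ge c_1\eta J\rho$, which proves the claim. ∎

### D. Proof of Theorem 2(b)

We prove a statement that also bounds the time needed.

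**Proposition 1.** There are absolute constants $r_0,c_0,C_0>0$ with the following property. If $\sqrt\rho\le r\le r_0$ and $\delta\le c_0\rho^2/r^2$, then no causal controller keeps $D\le r$ on $[0,C_0r^3/\rho^2]$ for all $(\rho,\delta)$-compatible targets.

Theorem 2(b) follows with $\rho_0=r_0^2$ and $r=\min\{r_0,\rho\sqrt{c_0/\delta}\}$.

Suppose such a controller exists, and put $\lambda=Kr$. We choose $K$ large, then $r_0$ so that $Kr_0$ is small, then $c_0$ small, and finally $C_0$ large. The constants in $c$, $C$ and $O(\cdot)$ below do not depend on these choices.

**Step 1. A corner and its costate.** Let $\sigma(\phi)=\sigma^0$ for $\phi<0$ and $\sigma(\phi)=\sigma^1$ for $\phi\ge0$. Define
$$\Gamma(\phi)=\operatorname{Exp}(\phi\,\sigma(\phi)),\qquad p^*=(1,\lambda,0),\qquad p(\phi)=\bar\Gamma(\phi)\,p^*\,\Gamma(\phi).$$
We call $\phi$ the phase. The derivative of $p$ is $w=p\times\sigma$, so $p$ solves the costate equation of Pontryagin's principle along $\Gamma$. We have $p\cdot\sigma=1+\lambda$ and $|p|^2=1+\lambda^2$. For $|\phi|\le2\lambda$,
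$$p_1=1+O(\lambda^2),\qquad p_2=\lambda-|\phi|+O(\lambda^2),\qquad p_3=\phi\,(1+O(\lambda)).\tag{14}$$
In this range $w_3=1+O(\lambda)$ and $|w|^2=2+O(\lambda)$.

Let $2\ell=\lambda+O(\lambda^2)$ be the first positive zero of $p_2$. The two conserved quantities force $p(2\ell)=(1,0,\lambda)=\mathcal Rp^*$. Since $\mathcal R\sigma^0=\sigma^1$, uniqueness for the costate equation gives
$$p(\ell)=\mathcal Rp(-\ell).\tag{15}$$

**Step 2. A potential.** Let $I=\{\phi:\ell/2\le|\phi|\le3\ell/2\}$. For $\phi\in I$, the vectors $\sigma,w,p$ are uniformly linearly independent. Hence
$$X=\operatorname{Exp}(L\sigma)\operatorname{Exp}(\xi w)\operatorname{Exp}(sp)$$
defines smooth coordinates $(L,\xi,s)$ on a fixed neighborhood of $1$. Their derivatives in $X$ and $\phi$, up to any fixed order, are bounded by absolute constants. Write $\xi_\phi(X)$ for the middle coordinate, and set
$$V_\phi(X)=(1+\lambda)L+(1+\lambda^2)s.$$

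**Lemma 2.** Let $X^0=1+O(r)$ have coordinates $(L,0,s)$, and put $\tilde p=p(\phi-L)$ and $\tilde w=w(\phi-L)$. For $N$ near $1$ and $n=\langle N\rangle$,
$$V_\phi(NX^0)=V_\phi(X^0)+\tilde p\cdot n+O(|n|^2),\qquad \xi_\phi(NX^0)=\frac{\tilde w\cdot n}{|\tilde w|^2}+O(|n|^2).\tag{16}$$
For every $X=1+O(r)$,
$$\partial_\phi\xi_\phi(X)=O(r),\qquad \partial_\phi V_\phi(X)=(2+O(\ell))\,\xi_\phi(X).\tag{17}$$

*Proof.* For large $K$, the phases $\phi$ and $\phi-L$ have the same sign. At $\xi=0$ we therefore have
$$2\,dX\,\bar X=\sigma\,dL+\tilde w\,d\xi+\tilde p\,ds.$$
Its inner products with $\tilde p$ and $\tilde w$ are $dV_\phi$ and $|\tilde w|^2d\xi$. Taylor's theorem gives (16).

The first part of (17) holds because $\xi_\phi(1)=0$ for all $\phi$. For the second, note that
$$V_{\phi+\epsilon}(X)=V_\phi\big(\operatorname{Exp}(\epsilon\sigma)X\operatorname{Exp}(-\epsilon\sigma)\big).$$
At $\xi=0$ we have $\tilde p=Xp\bar X$, and so
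$$\partial_\phi V_\phi=\tilde p\cdot(\sigma-X\sigma\bar X)=\tilde p\cdot\sigma-p\cdot\sigma=0.$$
Hence $\partial_\phi V_\phi=\xi F$ with $F$ smooth. The linear part of $V_\phi$ at $1$ is $p\cdot\langle X\rangle$, so that of $\partial_\phi V_\phi$ is $w\cdot\langle X\rangle$. Therefore $F=|w|^2+O(r)$. ∎

**Step 3. The potential across a corner.**

**Lemma 3.** Let a witness have the form $W(t)=A\Gamma(\phi_0+(1-\delta)(t-t_0))$ on $[t_0,t_1]$, with $A$ constant. Suppose that its phase runs from $\phi_0<0$ to $\phi_1>0$, both in $I$. Put $X=\bar QW$, $\xi_{\rm in}=\xi_{\phi_0}(X(t_0))$ and $\xi_{\rm out}=\xi_{\phi_1}(X(t_1))$. Then
$$V_{\phi_1}(X(t_1))\ge V_{\phi_0}(X(t_0))-C(\xi_{\rm in}^2+\xi_{\rm out}^2+\delta\ell).$$

*Proof.* Let $(L,\xi_{\rm in},s)$ be the coordinates of $X(t_0)$. Compare $Q$ with the full-speed motion
$$Y(t)=A\operatorname{Exp}(-sp^*)\Gamma(\psi),\qquad\psi=\phi_0-L+t-t_0.$$
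The coordinates of $\bar YW$ are $(L,0,s)$ at $t_0$ and $(L-\delta(t_1-t_0),0,s)$ at $t_1$. By (9), $n=\langle\bar QY\rangle$ is $O(r)$ throughout, and $|\psi|\le1.6\ell$ for large $K$. At $t_0$ we have $\bar QY=\operatorname{Exp}(\xi_{\rm in}w(\psi))$. Thus initially $p(\psi)\cdot n=0$ and $|n|\le2|\xi_{\rm in}|$.

Let $m=\sigma(\psi)-u$. Then $m_1,m_2\ge0$, $\psi m_3\ge0$ and $|m_3|\le2$. Define, over $[t_0,t_1]$,
$$M=\int(m_1+m_2),\qquad M_3=\int|m_3|,\qquad H=\max|(n_1,n_2)|.$$
By (3), $\frac{d}{dt}(p(\psi)\cdot n)=g\cdot m$, where $g=n_0p-\frac12p\times n$. By (14), and since $K$ is large,
$$g_1,g_2\ge\ell/5,\qquad g_3\operatorname{sgn}\psi\ge|\psi|/2-H.$$
The bound $|m_3|\le2$ implies
$$\int|\psi||m_3|\ge M_3^2/8,\qquad \int(H-|\psi|/4)_+|m_3|\le8H^2.$$
Hence, at $t_1$,
$$p(\psi)\cdot n\ge\ell M/5+M_3^2/32-8H^2.\tag{18}$$

By (2), $\max|n|\le2|\xi_{\rm in}|+M+M_3$. The first two components of (2) then give $H\le C(|\xi_{\rm in}|+M+\ell M_3)$. Since also $H\le Cr$,
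$$H^2\le C(\xi_{\rm in}^2+rM+\ell^2M_3^2).\tag{19}$$

Apply (16) at $t_1$, with $N=\bar QY$ and $X^0=\bar YW$. Since $\tilde w_3=1+O(\ell)$, its second formula gives $|n(t_1)|\le C(|\xi_{\rm out}|+H)$. Its first formula and (18) then give
$$V_{\phi_1}(X(t_1))-V_{\phi_0}(X(t_0))\ge\frac{\ell M}{5}+\frac{M_3^2}{32}-C(H^2+\xi_{\rm out}^2+\delta\ell).$$
Insert (19). The term $CrM$ is absorbed because $K$ is large, and $C\ell^2M_3^2$ is absorbed because $\ell$ is small. ∎

**Step 4. Construction of the target.** Put $\nu=\rho/5$ and $t_0=0$. Stage $k$ starts at $t_k$ with a witness satisfying $|\langle\bar WQ_d\rangle|\le2\nu$. We describe it in axes turned by $\mathcal R^k$. Let $V_k$ and $\xi_k$ be the values of $V_{-\ell}$ and $\xi_{-\ell}$ at $\bar QW(t_k)$. By (15), these equal the values of $V_\ell$ and $\xi_\ell$ in the axes of the preceding stage.

Choose
$$\epsilon_k=\operatorname{sgn}(\xi_k)\min\{c|\xi_k|/r,\ \ell/4\},\qquad G_k=\tfrac12|\xi_k\epsilon_k|.$$
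For small $c$, (17) shows that moving the phase from $-\ell$ to $-\ell+\epsilon_k$ changes $\xi$ by at most $|\xi_k|/2$ and raises $V$ by at least $G_k$.

For $a\in\{-1,0,1\}$, define
$$W^a(t)=W(t_k)\,\bar\Gamma(\phi^a)\,\Gamma\big(\phi^a+(1-\delta)(t-t_k)\big),\qquad\phi^a=-\ell+\epsilon_k+a\nu.$$
The stage ends at the time $t_{k+1}$ when $W^0$ has phase $\ell$. Use the target (10), with $\chi$ reaching zero at $t_{k+1}$.

The three motions differ only in their switching time. By (2), $|\langle\bar W^0W^a\rangle|\le2\nu$ throughout, and
$$\langle\bar W^0W^a\rangle(t_{k+1})=2a\nu e_3+O(\nu\ell).$$
By (1), $D(W^a,Q_d)\le4\nu+2\nu^2<0.9\rho$, so all three are witnesses. At $t_{k+1}$,
$$\xi_\ell(\bar QW^a)-\xi_\ell(\bar QW^0)=a\nu\,(1+O(\ell)).$$
We can therefore adopt one of $W^{\pm1}$ so that
$$|\xi_{k+1}|\ge\nu/2.\tag{20}$$
The condition for starting the next stage holds, because $Q_d=W^0$ at $t_{k+1}$.

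**Step 5. Summation.** By (17), a phase shift of $\nu$ changes $\xi$ by $O(r\rho)$ and $V$ by $O(\xi^2+\rho^2)$. Apply Lemma 3 to the adopted witness, with one such shift at each end. This gives
$$V_{k+1}\ge V_k+G_k-C_1(\xi_k^2+\xi_{k+1}^2+\rho^2+\delta\ell)\tag{21}$$
for an absolute constant $C_1$.

Since $|\xi_k|\le Cr$ and $Kr\le1$, we have $G_k\ge cK\xi_k^2$. For large $K$ this is at least $4C_1\xi_k^2$. For $k\ge1$, (20) and $\ell\ge r\ge\rho/r$ give
$$G_k\ge c\min\{\rho^2/r,\ \rho\ell\}\ge c\rho^2/r.$$
Finally, $\rho^2+\delta\ell\le(r_0+Kc_0)\rho^2/r$. For small $r_0$ and $c_0$, summing (21) over the first $j$ stages yields
$$V_j\ge c\,j\rho^2/r-Cr.$$
But $|V_j|\le Cr$ by (9). This is a contradiction after $O(r^2/\rho^2)$ stages. Each stage lasts at most $3\ell\le2Kr$, so the contradiction occurs before time $C_0r^3/\rho^2$ when $C_0$ is large. This proves Proposition 1. ∎

### E. Proof of Corollary 1

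For the lower bound, apply Proposition 1 with $r=(\rho^2T/C_0)^{1/3}$. For the upper bound, use (6) with $\tau=\rho^{2/3}T^{1/3}$, which satisfies $\rho\le\tau\le1/4$ in the stated range. By (7), $r_k^2\le12k\rho^2\le12\tau^2$ for $k\tau\le T$. Then (8) gives $D\le C\tau$. ∎
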